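# The Exact Cost of Quantifier Alternation in Alternating Safety Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantifiers can be eliminated from an alternating safety automaton by compiling it into a normal form and quantifying each state separately. We determine how few states the result can have. For $n$ states and $k$ alternating quantifier blocks of unrestricted size, the smallest alternating safety automaton for the quantified language has exactly $|J^k(n)|-k$ states in the worst case. Here $J^k(n)$ is obtained from an $n$-element antichain by taking the lattice of down-sets $k$ times. The value is $2^n-1$ for one block and $M(n)-2$ for two, where $M(n)$ is the Dedekind number. We also treat quantifiers that bind one variable each, with any number of free variables. The worst case is then $2^n-1$ states for $\forall p$, $(1-o(1))2^n$ for $\exists p$, and $(1-o(1))M(n)$ for $\forall q\exists p$. For each fixed $k\ge2$, it is a tower of $k-1$ exponentials with $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ on top. This last bound holds even if the result may use Büchi or parity acceptance.

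## 1 Introduction

Automata-based procedures for Quantified Propositional Temporal Logic (QPTL) translate the body of a formula into an automaton and then remove the quantifiers from the inside out. With nondeterministic automata, every alternation calls for a complementation. Akshay et al. (2026) propose to keep the automaton alternating instead. They compile an alternating safety automaton (ASA) into a normal form in which a variable can be quantified state by state. Their compilation applies a variant of the construction of Miyano and Hayashi (1984) to the states that are in conflict. For $c$ such states out of $n$, it produces $n-c+2^c$ states.

When all states are in conflict, this bound is $2^n$, and over $k$ alternating blocks it becomes a tower of $k$ exponentials. Akshay et al. give no lower bound. One may hope for much better compilations, because the output is free to use alternation.

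Consider an automaton with three states. For one, two and three blocks, the iterated subset bound is $8$, $256$ and $2^{256}$. We show that the true worst-case values are $7$, $18$ and $81$. In general, the first step can be improved by exactly one state, later steps can be improved substantially, and the optimum has a closed form.

Nonelementary growth under quantifier alternation is classical (Stockmeyer 1974; Sistla, Vardi, and Wolper 1987). Those results determine the height of the tower, not the number of states. For one universal projection on finite words, Haase and Piórkowski (2026) prove a doubly exponential lower bound against nondeterministic automata. Birget (1996) studies state complexity under length-preserving homomorphisms. Lower bounds against alternating automata usually count the suffixes that must be distinguished (Chandra, Kozen, and Stockmeyer 1981; Jirásková 2023). For one quantifier block, that method cannot go beyond $O(2^n/\sqrt n)$. We instead measure the chains that a safety automaton must represent, first by their length and then by their number.

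Our upper bound uses nested upward- and downward-closed sets, as does the nested antichain algorithm of Fiedor et al. (2015) for WS1S. These sets form the Hoare and Smyth powerdomains, and the step maps in our lower bounds also come from domain theory (Abramsky and Jung 1994). The use of alphabets containing every possible transition follows Sakoda and Sipser (1978) and Yan (2008).

Our contributions are as follows. Size always means the number of states.

- We give a compilation that eliminates $k$ alternating blocks with $|J^k(n)|-k$ states (Theorem 1).
- We show that, for all $n,k\ge1$, this is optimal among safety automata (Theorem 2). The witnesses have one free variable but large quantifier blocks.
- For single quantified variables and unrestricted free variables, we show that the bound is attained exactly by $\forall p$, and up to a factor $1-o(1)$ by $\exists p$ and $\forall q\exists p$ (Theorems 3 and 4).
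- For any fixed number $k\ge2$ of alternating single variables, we determine the top of the tower up to a factor $1+o(1)$, also for Büchi and parity outputs (Theorem 5).

## 2 Preliminaries

**Orders.** We write ${\downarrow}$ and ${\uparrow}$ for downward and upward closure. For a finite poset $P$, let $J(P)$ be its lattice of down-sets. Let $J^0(n)$ be an antichain with $n$ elements, and put
$$J^{k+1}(n)=J(J^k(n)),\qquad s(n,k)=|J^k(n)|-k,\qquad w_n=\tbinom{n}{\lfloor n/2\rfloor}.$$
Thus $J^1(n)$ is the Boolean lattice and $|J^2(n)|=M(n)$. We use Sperner's theorem that antichains in $J^1(n)$ have at most $w_n$ elements, and the theorem of Kleitman (1969) that $\log M(n)=(1+o(1))w_n$. Logarithms are binary, $\exp_0(x)=x$, and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

For elements $x,y$ of a finite lattice, the *step maps* are
$$\sigma^\exists_{x,y}(z)=\begin{cases}y&\text{if }z\ge x,\\ \bot&\text{otherwise,}\end{cases}\qquad \sigma^\forall_{x,y}(z)=\begin{cases}y&\text{if }z\le x,\\ \top&\text{otherwise.}\end{cases}$$
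The first preserves binary meets and the second preserves binary joins.

**Alternating automata.** An ASA $\mathcal A=(\Sigma,Q,q_0,\delta)$ reads infinite words over $2^\Sigma$. Each $\delta(q)$ is a positive Boolean formula over states, literals of $\Sigma$, and the constants *true* and *false*. A word is accepted if it has a run tree. Büchi and parity automata additionally constrain the infinite branches of the run.

For a letter $a$ and $S\subseteq Q$, let $f_a(S)$ be the set of states $q$ such that $a$ and $S$ satisfy $\delta(q)$. These maps are monotone, and every family of monotone maps on $2^Q$ arises from some $\delta$. For $u=a_1\cdots a_t$, put $f_u=f_{a_1}\circ\dots\circ f_{a_t}$. The last letter acts first.

The *type* $\tau_{\mathcal A}(\alpha)$ of an infinite word $\alpha$ is the set of states from which it is accepted. For all three acceptance conditions,
$$\tau_{\mathcal A}(u\alpha)=f_u(\tau_{\mathcal A}(\alpha)).\tag{1}$$
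For safety automata, König's lemma shows that $\tau_{\mathcal A}(\alpha)$ is the eventual value of the decreasing sequence $f_{\alpha[0,t)}(Q)$, where $\alpha[0,t)$ is the prefix of length $t$.

**Quantification.** For $X\subseteq\Sigma$, the language $\exists X.L$ contains the words over $2^{\Sigma\setminus X}$ that some sequence of assignments to $X$ extends to a word of $L$. The language $\forall X.L$ requires this of all sequences. A *$k$-block prefix* is $\Pi=\mathsf Q_kX_k\cdots\mathsf Q_1X_1$, with disjoint nonempty blocks and alternating quantifiers. We write $\Pi.\mathcal A$ for the resulting language.

*State-wise quantification* applies a Boolean quantifier to each $\delta(q)$. Following Akshay et al. (2026), an automaton is in existential or universal *normal form* if this operation yields the quantified language. Nondeterministic automata are in existential normal form, and universal automata are in universal normal form. State-wise quantification keeps the state set, so our lower bounds also apply to normal forms, however they are computed.

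## 3 Compilation over Lattices

Iterating the subset construction forgets that the states created in one round are ordered by implication. We retain this order by working with types.

**Definition 1 (Lattice System).** A *system* $\mathcal S$ consists of a finite lattice $T$, a monotone map $f_a:T\to T$ for each letter $a$, and a set $F\subseteq T$ such that $F={\uparrow}x_0$ and $T\setminus F={\downarrow}y_0$ for some $x_0,y_0$. The type $\tau(\alpha)$ is the eventual value of the decreasing sequence $f_{\alpha[0,t)}(\top)$. The language is $\mathcal L(\mathcal S)=\{\alpha:\tau(\alpha)\in F\}$.

Every system satisfies (1), $\top\in F$ and $\bot\notin F$. An ASA is a system with $T=2^Q$ and $F=\{S:q_0\in S\}$.

**Definition 2 (Quantified Systems).** Write the letters of $\mathcal S$ as $(a,b)$, where $b$ assigns the block $X$.

- The lattice $T^\exists$ of $\mathcal S^\exists$ consists of the nonempty down-sets of $T$, ordered by $\subseteq$. We put
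$$f^\exists_a(D)={\downarrow}\{f_{a,b}(x):x\in D,\ b\in2^X\},\qquad F^\exists=\{D:D\cap F\ne\emptyset\}.$$
- The lattice $T^\forall$ of $\mathcal S^\forall$ consists of the nonempty up-sets of $T$, ordered by $\supseteq$. We put
$$f^\forall_a(U)={\uparrow}\{f_{a,b}(x):x\in U,\ b\in2^X\},\qquad F^\forall=\{U:U\subseteq F\}.$$

Both are systems. The two distinguished elements are ${\downarrow}x_0,{\downarrow}y_0$ in the first case and ${\uparrow}x_0,{\uparrow}y_0$ in the second. Union is the join of $T^\exists$ and the meet of $T^\forall$.

**Lemma 1.** $\mathcal L(\mathcal S^\exists)=\exists X.\mathcal L(\mathcal S)$ and $\mathcal L(\mathcal S^\forall)=\forall X.\mathcal L(\mathcal S)$.

*Proof.* Fix $\alpha$. Let $V_t$ be the set of values $f_{(\alpha[0,t),\gamma)}(\top)$, where $\gamma$ ranges over the sequences of $t$ assignments to $X$. By monotonicity and induction on the length of the prefix, the $t$-th terms in Definition 1 for $\mathcal S^\exists$ and $\mathcal S^\forall$ are ${\downarrow}V_t$ and ${\uparrow}V_t$. Let $V$ be the set of types $\tau(\alpha,\gamma)$ for infinite $\gamma$.

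Clearly ${\downarrow}V\subseteq{\downarrow}V_t$ for all $t$. If $x\in{\downarrow}V_t$ for all $t$, the witnessing sequences form an infinite, finitely branching tree. An infinite branch shows $x\in{\downarrow}V$. Hence the type in $\mathcal S^\exists$ is ${\downarrow}V$.

Every element of $V$ lies in some $V_t$, and every element of $V_t$ lies above an element of $V$. Hence the type in $\mathcal S^\forall$ is $\bigcup_t{\uparrow}V_t={\uparrow}V$. Both claims follow because $F$ is an up-set. ∎

A system can be turned back into an automaton in either normal form.

**Lemma 2.** The language of a system with lattice $T$ is recognized by a nondeterministic safety automaton and by a universal safety automaton, each with $|T|-1$ states.

*Proof.* The nondeterministic automaton has states $T\setminus\{\bot\}$ and starts in $x_0$. On letter $a$, state $x$ moves to the disjunction of all $y$ with $x\le f_a(y)$, where $\bot$ stands for *true*. We have $x\le f_a(z)$ exactly when some such $y$ satisfies $y\le z$. By induction, $x$ survives a finite word $u$ exactly when $x\le f_u(\top)$. It therefore accepts $\alpha$ exactly when $x\le\tau(\alpha)$.

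The universal automaton has states $T\setminus\{\top\}$ and starts in $y_0$. On letter $a$, state $x$ moves to the conjunction of all $y$ with $f_a(y)\le x$, where $\top$ stands for *false*. We have $f_a(z)\not\le x$ exactly when every such $y$ satisfies $z\not\le y$. The same induction shows that $x$ accepts $\alpha$ exactly when $\tau(\alpha)\not\le x$. ∎

Given $\mathcal A$ and $\Pi$, let $\mathcal S_0$ be the system of $\mathcal A$, and let $\mathcal S_j=\mathcal S_{j-1}^{\mathsf Q_j}$, formed for the block $X_j$. Its lattice $T_j$ depends only on $n=|Q|$ and the quantifiers.

**Theorem 1.** For every $n$-state ASA $\mathcal A$ and every $k$-block prefix $\Pi$, the language $\Pi.\mathcal A$ is recognized by an ASA with $s(n,k)$ states.

*Proof.* Apply Lemma 2 to $\mathcal S_{k-1}$, choosing the normal form for $\mathsf Q_k$, and quantify $X_k$ state-wise. By Lemma 1, this recognizes $\Pi.\mathcal A$ with $|T_{k-1}|-1$ states.

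It remains to count. Call $P'$ a *$j$-padding* of $P$ if it arises from $P$ by adjoining a new least or greatest element $j$ times. Adjoining such an element to $P$ adjoins one to $J(P)$, so $J$ preserves $j$-paddings. Moreover, $J(T)$ is a $1$-padding of $T^\exists$ and, by complementation, of $T^\forall$. By induction, $J^{j+1}(n)$ is a $j$-padding of $T_j$. Hence
$$|T_{k-1}|-1=|J^k(n)|-k=s(n,k).\tag{2}$$
∎

## 4 A Matching Lower Bound

We show that a single letter can walk down a longest chain of $T_k$, and that a safety automaton needs one state for each step of this walk.

**Lemma 3 (Stabilization).** Let $\mathcal B$ be an ASA with $m$ states and let $u$ be a nonempty finite word. Then $\tau_{\mathcal B}(u^t\alpha)\subseteq\tau_{\mathcal B}(u^\omega)$ for all $t\ge m$ and all $\alpha$. In particular, if $\mathcal B$ accepts $vu^{h-1}\alpha$ and rejects $vu^\omega$, then $m\ge h$.

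*Proof.* Let $R$ be the state set of $\mathcal B$ and $g_u$ its map for $u$. The sequence $g_u^t(R)$ decreases, and it is constant once two consecutive terms agree. It therefore equals $\tau_{\mathcal B}(u^\omega)$ for $t\ge m$. By (1), it contains $\tau_{\mathcal B}(u^t\alpha)$. For the last claim, suppose $m\le h-1$ and apply $g_v$ to the inclusion for $t=h-1$. ∎

The next lemma is the reason that nothing is lost from one alternation to the next. The step maps needed at one level are among the maps available at the level below.

**Lemma 4 (Realization).** Fix $n,j\ge1$ and alternating quantifiers $\mathsf Q_j,\dots,\mathsf Q_1$. Let $Y$ be a set of variables, and for each $a\in2^Y$ let $g_a:T_j\to T_j$ preserve binary unions. There are blocks $X_1,\dots,X_j$ and an $n$-state ASA over $Y\cup X_1\cup\dots\cup X_j$ whose system $\mathcal S_j$ has the maps $g_a$.

*Proof.* We use induction on $j$. If $\mathsf Q_j=\exists$, define a nonempty family of maps on $T_{j-1}$ by
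$$H_a=\{\sigma^\exists_{x,y}:x\in T_{j-1},\ y\in g_a({\downarrow}x)\}.$$
Every nonempty down-set contains $\bot$, so for $D\in T_j$,
$${\downarrow}\{\sigma(z):\sigma\in H_a,\ z\in D\}=\bigcup_{x\in D}g_a({\downarrow}x)=g_a(D).$$
If $\mathsf Q_j=\forall$, take $H_a=\{\sigma^\forall_{x,y}:x\in T_{j-1},\ y\in g_a({\uparrow}x)\}$. Dually,
$${\uparrow}\{\sigma(z):\sigma\in H_a,\ z\in U\}=\bigcup_{x\in U}g_a({\uparrow}x)=g_a(U).$$

Choose $X_j$ large enough to list each $H_a$, with repetitions, as $(g_{a,b})_{b\in2^{X_j}}$. It suffices to realize these maps in $\mathcal S_{j-1}$. For $j=1$, they are monotone maps on $2^Q$ and define an ASA.

For $j>1$, we use that the quantifiers alternate. If $\mathsf Q_j=\exists$, the maps preserve meets, and meets in $T_{j-1}$ are unions. If $\mathsf Q_j=\forall$, they preserve joins, and joins in $T_{j-1}$ are unions. In both cases the induction hypothesis applies to $Y\cup X_j$. ∎

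**Theorem 2.** For all $n,k\ge1$ and either outermost quantifier, there are an $n$-state ASA $\mathcal A$ and a $k$-block prefix $\Pi$, leaving one variable free, such that every ASA for $\Pi.\mathcal A$ has at least $s(n,k)$ states.

*Proof.* Let $s=s(n,k)$. By (2), we can list $T_{k-1}$ in a linear extension as $\bot=z_0,z_1,\dots,z_s=\top$. We define a chain $I_0<\dots<I_s$ from the bottom to the top of $T_k$, and an index $r(Z)$ for each $Z\in T_k$.

- If $\mathsf Q_k=\exists$, let $I_t=\{z_0,\dots,z_t\}$ and $r(Z)=\max\{i:z_i\in Z\}$.
- If $\mathsf Q_k=\forall$, let $I_t=\{z_t,\dots,z_s\}$ and $r(Z)=\min\{i:z_i\in Z\}$.

In both cases $r(I_t)=t$. Let the two letters $c,d$ act by
$$f_d(Z)=I_{\max(r(Z)-1,\,0)},\qquad f_c(Z)=\begin{cases}I_0&\text{if }r(Z)=0,\\ I_s&\text{otherwise.}\end{cases}$$
Union corresponds to the maximum of indices in the first case and to their minimum in the second. So both maps preserve unions, and Lemma 4 provides $\mathcal A$ and $\Pi$.

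The words $c^\omega$, $d^{s-1}c^\omega$ and $d^\omega$ have types $I_s$, $I_1$ and $I_0$. Hence $\Pi.\mathcal A$ contains $cd^{s-1}c^\omega$ but not $cd^\omega$. Lemma 3 completes the proof. ∎

**Corollary 1 (Exact Cost).** The worst-case number of ASA states after eliminating $k$ alternating blocks from an $n$-state ASA is exactly $s(n,k)$. In particular:

1. $s(n,1)=2^n-1$ and $s(n,2)=M(n)-2$.
2. $s(2,k)=k+2$, whereas $s(3,k)$ is nonelementary in $k$.

*Proof.* Only the second item needs an argument. The lattice $J^2(2)$ is a $2$-padding of $J^1(2)$, so $|J^k(2)|=2k+2$. The four down-sets of size four in $J^1(3)$ form an antichain in $J^2(3)$. An antichain of size $r$ in $P$ gives one of size $\binom r{\lfloor r/2\rfloor}$ in $J(P)$. The resulting sequence $4,6,20,184756,\dots$ grows nonelementarily. ∎

## 5 Lower Bounds for Single Variables

In Theorem 2, block $X_j$ may need about $2\log s(n,j)$ variables. We now let every quantifier bind just one variable. The *cost* of such a prefix $\Pi$ is the maximum, over all $n$-state ASA $\mathcal A$ with any number of free variables, of the least number of states of an ASA for $\Pi.\mathcal A$. Theorem 1 supplies all upper bounds in this section.

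In Sections 5.1 and 5.2, we use a *full* automaton: for $k$ quantified variables, every family $(f_b)_{b\in\{0,1\}^k}$ of monotone maps on $2^Q$ occurs for some letter over the free variables. We say that a word *executes* a list of letters if it spells that list backwards, so that the letters act in the listed order.

One existential variable cannot walk down a longest chain of $T_1$ when $n\ge3$. A letter that moves $\top$ sends it to a down-set with at most two maximal sets, hence with at most $\frac34 2^n$ elements. We overcome this by counting many shorter chains, in the manner of the order polynomial (Stanley 1972).

**Lemma 5 (Counting Chains).** Let $\mathcal S$ be a system with a letter $e$ that acts as the identity. Suppose that for all distinct $x,y\in T$, some letter sends exactly one of them into $F$. If an $m$-state ASA recognizes $\mathcal L(\mathcal S)$, then for every finite word $u$ and every $h$, there are at most $(h+2)^m$ distinct sequences
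$$\bigl(f_v(f_u^i(\top))\bigr)_{i=0,\dots,h}$$
as $v$ ranges over all finite words.

*Proof.* Let $\mathcal B$ be the automaton, and put $\alpha_i=(e^mu)^ie^\omega$. Lemma 3, applied to $e$, gives $\tau_{\mathcal B}(\alpha_1)\subseteq\tau_{\mathcal B}(\alpha_0)$. By (1) and monotonicity,
$$\tau_{\mathcal B}(v\alpha_0)\supseteq\tau_{\mathcal B}(v\alpha_1)\supseteq\dots\supseteq\tau_{\mathcal B}(v\alpha_h).$$
There are at most $(h+2)^m$ such sequences, since each state belongs to an initial segment of the sequence. By (1) and the separation assumption, words with equal types in $\mathcal B$ have equal types in $\mathcal S$. Finally, the type of $v\alpha_i$ in $\mathcal S$ is $f_v(f_u^i(\top))$. ∎

### 5.1 One Quantifier

**Theorem 3.** The cost of $\forall p$ is exactly $2^n-1$. The cost of $\exists p$ lies between $(1-O(\frac{\log n}{n}))\,2^n$ and $2^n-1$.

*Proof.* **Universal case.** Let $h=2^n-1$. List the subsets of $Q$ as $S_0,\dots,S_h$ by nonincreasing size, and put $U_t=\{S_0,\dots,S_t\}$. Then $U_0$ is the top of $T_1$ and $U_h$ is its bottom.

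Let $a_i$ be the letter with maps $\mathrm{id}$ and $\sigma^\forall_{S_i,S_{i+1}}$. It adds ${\uparrow}S_{i+1}$ to an up-set that contains $S_i$, and fixes all other up-sets. The word $u$ executing $a_{h-1},\dots,a_0$ therefore sends $U_t$ to $U_{t+1}$ for $t<h$, and fixes $U_h$.

Let both maps of the letter $c$ send $\emptyset$ to $\emptyset$ and all other sets to $Q$. On $T_1$, this letter fixes $\bot$ and sends everything else to $\top$. Thus $cu^{h-1}c^\omega$ is accepted and $cu^\omega$ is rejected. Lemma 3 gives the bound.

**Existential case.** We use two kinds of letters. For monotone $g$, the letter $\langle g\rangle$ has both maps equal to $g$ and sends $D$ to ${\downarrow}g(D)$. The letter $[X\to Y]$ has maps $\mathrm{id}$ and $\sigma^\exists_{X,Y}$. It adds ${\downarrow}Y$ to $D$ if $X\in D$, and otherwise fixes $D$. If $X\in D\setminus D'$, then $\langle\sigma^\exists_{X,Q}\rangle$ sends $D$ to $\top$ and $D'$ to $\bot$. So Lemma 5 applies.

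Let $r=\lfloor n/3\rfloor$ and $h=2^r-1$. Choose disjoint $r$-element sets $E,Z\subseteq Q$ and a bijection $q\mapsto q'$ from $E$ to $Z$. List the subsets of $E$ as $C_0,\dots,C_h$ by nondecreasing size, and put $I_t=\{C_0,\dots,C_t\}$. Let $u$ execute:

1. $\langle S\mapsto S\cap E\rangle$;
2. $[C_i\to C'_{i-1}]$ for $i=1,\dots,h$;
3. $\langle S\mapsto\{q\in E:q'\in S\}\rangle$.

Step 2 adds only subsets of $Z$, so it does not affect its own tests. Hence $u$ sends every $D$ with $D\cap2^E=I_t$, where $t\ge1$, to $I_{t-1}$. Consequently $f_u^{h-t}(\top)\cap2^E=I_t$ for $0\le t\le h$.

We now map this one chain to many others. Let
$$P=\{S\subseteq Q: Z\not\subseteq S,\ S\not\subseteq E\cup Z\},\qquad\text{so that}\quad |P|\ge2^n-2^{n-r}-2^{2r}.$$
For an order-preserving labeling $\lambda:P\to\{1,\dots,h\}$, let $v_\lambda$ execute:

1. $\langle S\mapsto(S\cap E)\cup Z\rangle$;
2. $[C_{\lambda(S)}\cup Z\to S]$ for all $S\in P$.

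Apply $v_\lambda$ to $f_u^{h-t}(\top)$. After step 1, the down-set contains no member of $P$, and it contains $C_i\cup Z$ exactly when $i\le t$. Step 2 adds no superset of $Z$, so it does not affect its own tests. Since $\lambda$ preserves order, the result meets $P$ in exactly $\{S:\lambda(S)\le t\}$. Distinct labelings therefore give distinct sequences in Lemma 5.

There are at least $\lfloor h/(n+1)\rfloor^{|P|}$ labelings: allot consecutive intervals of that length to the $n+1$ cardinalities, and label each set freely within its interval. An automaton with $m$ states must therefore satisfy
$$m\ \ge\ |P|\,\frac{\log\lfloor h/(n+1)\rfloor}{\log(h+2)}\ \ge\ \Bigl(1-O\bigl(\tfrac{\log n}{n}\bigr)\Bigr)2^n.$$
∎

### 5.2 Two Quantifiers

Two quantified variables already require asymptotically the full Dedekind number of states.

**Theorem 4.** The cost of $\forall q\exists p$ is $(1-o(1))M(n)$.

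*Proof.* Let $n$ be large. The elements of $T_1$ are down-sets of $2^Q$, and those of $T_2$ are up-sets of $T_1$. A letter consists of two maps on $T_1$, one for each value of $q$. Each has the form $D\mapsto{\downarrow}(f_0(D)\cup f_1(D))$ for monotone maps $f_0,f_1$ on $2^Q$.

Suppose $D\in U\setminus U'$. Take the letter whose four maps send the members of $D$ to $\emptyset$ and all other sets to $Q$. It sends $U$ to $\bot$ and $U'$ to $\top$. So Lemma 5 applies.

**Conditional insertion.** Let $\mu(D)$ be the number of maximal sets of $D\in T_1$. If $\mu(D)\le2\mu(C)$, choose maps $\pi_0,\pi_1$ from the maximal sets of $C$ to those of $D$ that together are onto. Define monotone maps
$$f_b(S)=\begin{cases}Q&\text{if }S\notin C,\\ \pi_b(S)&\text{if }S\text{ is maximal in }C,\\ \emptyset&\text{otherwise.}\end{cases}$$
The induced map on $T_1$ sends $C$ to $D$, and sends every down-set not contained in $C$ to $\top$. Pairing it with the identity gives a letter $[C\to D]$ with the following property:

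$(\ast)$ If $U$ contains no proper subset of $C$, then $[C\to D]$ adds ${\uparrow}D$ to $U$ when $C\in U$, and otherwise fixes $U$.

**Markers.** Fix a set $Y$ of three states and put $Z=Q\setminus Y$. Let $W$ consist of the $\lfloor n/2\rfloor$-element sets that meet $Y$ without containing it. Then $|W|=(\frac34+o(1))w_n$. Put $\ell=\lceil w_n/2\rceil$ and $\rho=\lceil\log\ell\rceil$, and reserve $\rho$ members of $W$ as tags.

For $i\le\rho$, let $K_i$ consist of the $i$-th tag and $2^{i-1}-1$ members of $W$ that are not tags. Let $K_{\rho+1},\dots,K_h$ be all $\ell$-element subsets of $W$ without tags. The $K_i$ form an antichain, $|K_{i+1}|\le2|K_i|$, and $h=2^{\Omega(w_n)}$.

Define the *markers* $C_i={\downarrow}(K_i\cup\{Z\})$. Since $Z$ is incomparable with all members of $W$, the markers form an antichain in $T_1$, and $\mu(C_i)=|K_i|+1$. Every marker contains $Z$ and omits $Y$.

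Let $U_0$ be the top of $T_2$, and let $U_t={\uparrow}\{C_1,\dots,C_t\}$ for $t\ge1$. No $U_t$ contains a proper subset of a marker. As $\mu(C_1)=2$, two constant maps paired with the identity give a letter that adds ${\uparrow}C_1$ unconditionally. Let $u$ execute $[C_i\to C_{i+1}]$ for $i=h-1,\dots,1$, and then this letter. By $(\ast)$, we have $f_u^t(\top)=U_t$ for $t\le h$.

**Counting.** Let $P=\{D\in T_1:Z\notin D,\ Y\in D\}$. Each member of $P$ is incomparable with each marker.

A down-set $D$ is determined by its eight sections $\{S\subseteq Z:S\cup Y'\in D\}$ for $Y'\subseteq Y$. If $D\notin P$, then the section for $\emptyset$ is full or the section for $Y$ is empty. By Kleitman's theorem,
$$|T_1\setminus P|\le2M(n-3)^7=2^{(7/8+o(1))w_n}=o(M(n)).$$

For an order-reversing labeling $\lambda:P\to\{\rho+1,\dots,h\}$, let $v_\lambda$ execute $[C_{\lambda(D)}\to D]$ for all $D\in P$. These letters exist because $\mu(D)\le w_n\le2\ell$ by Sperner's theorem.

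Apply $v_\lambda$ to $U_t$. No inserted element is contained in a marker, so $(\ast)$ applies throughout and the tests are unaffected. Since $U_t\cap P=\emptyset$ and $\lambda$ reverses order, the result meets $P$ in exactly $\{D:\lambda(D)\le t\}$. Distinct labelings again give distinct sequences.

Allotting one interval of labels to each of the $2^n$ values of $|D|$ yields at least $\lfloor(h-\rho)/2^n\rfloor^{|P|}$ labelings. Since $\log h=\Omega(w_n)$, Lemma 5 gives
$$m\ge(1-O(n/w_n))\,|P|=(1-o(1))M(n).$$
∎

### 5.3 Longer Prefixes

For longer prefixes, we determine the top of the tower. At this precision it suffices to count types, so the output need not be a safety automaton.

**Theorem 5.** Fix $k\ge2$ and an alternating prefix $\mathsf Q_kp_k\cdots\mathsf Q_1p_1$. Its cost is $\exp_{k-1}((1+o(1))w_n)$. The lower bound holds for inputs with $n+O(k)$ variables, and also against alternating Büchi and parity automata.

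*Proof.* Since $|J(P)|\le2^{|P|}$, we have $s(n,k)\le\exp_{k-2}(M(n))$. Kleitman's theorem gives the upper bound. For the lower bound, first let $\mathsf Q_1=\exists$.

**A game on trees.** Let $N_0$ be a set of at least two labels, and let $N_j$ be the family of $\lfloor|N_{j-1}|/2\rfloor$-element subsets of $N_{j-1}$. For $x\in N_j$, define trees $t(x)$ and $\bar t(x)$ of height $j$. For $j=0$, both are a leaf labeled $x$. Otherwise, the children of $t(x)$ are the $t(y)$ with $y\in x$, and the children of $\bar t(x)$ are the $\bar t(y)$ with $y\in N_{j-1}\setminus x$.

On a pair of trees of height $j$, player $j$ chooses one child in each tree, and the game continues there. Odd players are existential and even players are universal. The existential side wins if the two final labels agree.

By induction, the existential side wins on $(t(x),\bar t(x'))$ exactly when $x=x'$ for even $j$, and exactly when $x\ne x'$ for odd $j$. Indeed, player $j$ wins exactly when some $y$ lies in $x\setminus x'$, and $|x|=|x'|$.

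**Encoding.** Write a tree as the list of its leaves. For $x,x'\in N_k$, consider the word
$$\alpha(x,x')=\ \triangleright\ t(x)\ \bar t(x')\ \triangleleft^\omega.$$
The letter of a leaf records its label, which of the two trees it belongs to, and the height of the largest subtree of which it is the last leaf.

For $j\ge2$, call an assignment to $p_j$ *legal* if, within every subtree of height $j$, it is true on precisely the leaves of one child. A deterministic machine reading from right to left checks this with a constant number of states. It remembers the value of $p_j$ on the current child and whether a marked child has occurred in the current subtree.

We define such a machine for the whole game. On $\triangleleft$ it resets, so only the first $\triangleleft$ matters. Player $j<k$ *challenges* if $p_j$ is true there.

- If some player challenges, take the largest such $j$. The machine checks $p_{j+1}$ and lets the side of player $j+1$ win exactly when this assignment is legal.
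- Otherwise, call a leaf *selected* if $p_1,\dots,p_k$ are all true on it. The machine stores the label of the first selected leaf it meets in the right tree. It accepts exactly when such a leaf exists and some selected leaf of the left tree has the same label.

At the latest on $\triangleright$, the machine enters an accepting or a rejecting sink. Apart from the sinks, it has $|N_0|+O(k)$ states.

Suppose all players above $j$ have played legally and without challenging. If player $j$ challenges, that player loses. If $j\ge2$ and player $j$ plays illegally without challenging, player $j-1$ challenges and wins. We may therefore restrict attention to legal plays without challenges. These implement exactly the choices of players $k,\dots,2$ in the tree game. Player $1$ can then force acceptance exactly when the two remaining subtrees share a label.

**The automaton.** Choose $|N_0|=w_n-O(k)$ so that the machine states other than the sinks can be named by the $\lfloor n/2\rfloor$-element subsets of $Q$. Name the rejecting sink $\emptyset$ and the accepting sink $Q$.

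For each assignment to the $p_j$, the map of $\triangleleft$ is constant. Every other letter acts on the middle layer as the machine does, sends smaller sets to $\emptyset$, and sends larger sets to $Q$. These maps are monotone, so they define an $n$-state ASA. Its letters can be encoded with $n+O(k)$ variables.

The quantified language contains $\alpha(x,x')$ exactly when $x=x'$ if $k$ is even, and exactly when $x\ne x'$ if $k$ is odd. By (1), the suffixes $\bar t(x')\triangleleft^\omega$ have pairwise distinct types in every alternating safety, Büchi or parity automaton for this language. Such an automaton has at least $\log|N_k|$ states. Iterating $|N_j|\ge2^{|N_{j-1}|}/(|N_{j-1}|+1)$ gives
$$\log|N_k|\ge\exp_{k-1}((1-o(1))w_n).$$

If $\mathsf Q_1=\forall$, replace every map $f$ by $S\mapsto Q\setminus f(Q\setminus S)$. This complements the type of every word containing $\triangleleft$. With the dual prefix, all answers on the words $\alpha(x,x')$ are reversed, and the same count applies. ∎

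## 6 Conclusion

Eliminating $k$ alternating blocks from an $n$-state alternating safety automaton costs exactly $|J^k(n)|-k$ states in the worst case. The optimum is attained by nondeterministic or universal automata. Alternation in a safety output therefore saves no state in the worst case, although it can help on individual inputs. Restricting each quantifier to one variable leaves the cost unchanged for $\forall p$, asymptotically unchanged for $\exists p$ and $\forall q\exists p$, and asymptotically unchanged at the top of the tower for longer prefixes.

Two questions remain open. We do not know the exact cost of any single-variable prefix other than $\forall p$. We also do not know whether Büchi acceptance in the output can lower the exact bound of Theorem 2.

## References

Abramsky, S., and Jung, A. 1994. Domain theory. In *Handbook of Logic in Computer Science*, volume 3.

Akshay, S.; Cantarella, A.; Chakraborty, S.; Finkbeiner, B.; and Metzger, N. 2026. Knowledge compilation for quantification in alternating automata. arXiv:2605.02017.

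Birget, J.-C. 1996. Two-way automata and length-preserving homomorphisms. *Mathematical Systems Theory* 29.

Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *Journal of the ACM* 28.

Fiedor, T.; Holík, L.; Lengál, O.; and Vojnar, T. 2015. Nested antichains for WS1S. In *TACAS*. arXiv:1501.03849.

Haase, C., and Piórkowski, R. 2026. Universal quantification makes automatic structures hard to decide. *Logical Methods in Computer Science* 22(1).

Jirásková, G. 2023. Operations on Boolean and alternating finite automata. arXiv:2309.02748.

Kleitman, D. 1969. On Dedekind's problem: The number of monotone Boolean functions. *Proceedings of the AMS* 21.

Miyano, S., and Hayashi, T. 1984. Alternating finite automata on ω-words. *Theoretical Computer Science* 32.

Sakoda, W. J., and Sipser, M. 1978. Nondeterminism and the size of two way finite automata. In *STOC*.

Sistla, A. P.; Vardi, M. Y.; and Wolper, P. 1987. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science* 49.

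Stanley, R. P. 1972. Ordered structures and partitions. *Memoirs of the AMS* 119.

Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

Yan, Q. 2008. Lower bounds for complementation of ω-automata via the full automata technique. *Logical Methods in Computer Science* 4(1).
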